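# INHERITED REPRESENTATIVES BEAT EXACT MEDOIDS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linkage method `f-msi` was designed as a fast substitute for `msi`, the greedy method for hierarchical $k$-medians. It never computes a medoid: a merged cluster keeps the representative of its larger part. We ask whether this shortcut can improve the clustering.

It can, by a polynomial factor. We prove that `f-msi` is a constant-factor approximation for all $k$ simultaneously in every space of bounded doubling dimension. In contrast, `msi` and `r-msi` have ratio $n^{\Omega(1)}$ in a Euclidean space of fixed dimension, and so does the linkage function of `f-msi` when it is given exact medoids. With squared distances, inheritance also yields a constant-factor linkage method for $k$-means in every fixed dimension. Finally, the worst-case ratio of `f-msi` in doubling dimension $d$ is $2^{2^{\Theta(d)}}$.

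## 1 INTRODUCTION

A linkage method starts from $n$ singletons and repeatedly merges the two clusters that minimize a linkage function. For the $k$-medians objective, the obvious function is the increase in cost caused by the merge. This gives `msi` (Schubert, 2021), which needs the medoid of every candidate union.

Anonymous (2027) speeds up `msi` in two steps. The first, `r-msi`, evaluates a merge using only the medoids of the two clusters. The second, `f-msi`, replaces medoids by inherited representatives and runs in quadratic time. That work treats inheritance as a loss to be controlled. It shows that one merge can turn an $\alpha$-approximate medoid into at worst a $(4\alpha+1)$-approximate one, and it measures the accumulated loss experimentally. It gives no worst-case guarantee for a whole execution of `f-msi`.

We ask the opposite question: **can recomputing the medoids be much worse than inheriting the representatives?**

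The reason to suspect so is that a medoid can move towards other clusters and make new merges attractive. Under inheritance the set of representatives only shrinks, so each survivor becomes steadily more isolated. In bounded dimension, this difference separates a constant ratio from a polynomial one.

### 1.1 Our Contributions

- **Exact medoids.** Both `msi` and `r-msi` have polynomial approximation ratio in a fixed Euclidean dimension. The same holds for `f-msi` if its only change is to recompute medoids (Theorem 3.1).
- **Inherited representatives.** In bounded doubling dimension, `f-msi` is a constant-factor approximation at every level (Theorem 4.1), and each of its representatives is a constant-factor approximation to the medoid (Corollary 4.2). The analysis allows approximate merges and extends to $k$-means (Theorem 4.4).
- **The role of the dimension.** The ratio of `f-msi` is doubly exponential in the doubling dimension. Over all $n$-point metrics it lies between $\Omega(n^{0.415})$ and $O(n^{0.585})$ (Theorems 4.5 and 4.6).

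To our knowledge, these are the first constant-factor guarantees in every fixed dimension for a deterministic linkage method, for either objective.

**Limitations.** Our results are asymptotic and concern the worst case. The constants are large, and we report no experiments. The results are consistent with the small advantage of `msi` on the datasets of Anonymous (2027). We determine neither the smallest dimension in which `msi` fails nor the exact exponent of `f-msi` in general metrics.

### 1.2 Related Work

**Guarantees for linkage methods.** For radius and diameter objectives in fixed dimension, complete linkage has ratio $O(\log k)$ (Ackermann et al., 2014), later improved to $O(1)$ (Großwendt and Röglin, 2017). The closest work on sum objectives is Großwendt et al. (2019). They prove that Ward's method is a constant-factor approximation for $k$-means on the line and on well-separated inputs, and that its ratio in $\mathbb R^d$ is $\Omega((3/2)^d)$. Our Theorem 3.1 borrows their idea of light points that merge with each other while avoiding nearby heavy points. To keep the dimension fixed, we reuse coordinates across distant scales, as in the embedding of Assouad (1983).

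**Other methods for hierarchical $k$-medians.** Plaxton (2006) and Lin et al. (2010) obtain constant-factor hierarchies in every metric, with algorithms that are not linkage methods. Reverse greedy also deletes one center at a time, but it reassigns points individually. Chrobak et al. (2006) bound its ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Our charging of balls to the optimum is in the spirit of Mettu and Plaxton (2003). We also use two standard tools from the analysis of union by size: binomial trees and the doubling of sizes along a path.

## 2 PRELIMINARIES

The input is a set $\mathcal X$ of $n$ points in a metric space. Several points may share a location, which we call a *site*. Let $\mathrm{dsum}(p,C)=\sum_{x\in C}\mathrm{dist}(p,x)$. A *medoid* $m_C$ minimizes this sum over $p\in C$. The cost of a clustering is $\sum_C\mathrm{dsum}(m_C,C)$, and $\mathrm{OPT}_k$ is the least cost of a $k$-clustering.

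We write $B(x,R)$ for a closed ball. A space has *doubling dimension at most $d$* if every ball is covered by $2^d$ balls of half its radius. We take $d$ to be a positive integer. The space $\mathbb R^d$ has doubling dimension $O(d)$.

**Linkage methods with medoids.** Let $E_A(c)=\mathrm{dsum}(c,A)-\mathrm{dsum}(m_A,A)$. The methods `msi`, `r-msi` and `m-msi` use, respectively,

$$\mathrm{dist}_{\rm msi}(A,B)=\min_{c\in A\cup B}\big(E_A(c)+E_B(c)\big),$$
$$\mathrm{dist}_r(A,B)=\min\{E_A(m_B),E_B(m_A)\},$$
$$\mathrm{dist}_m(A,B)=\min\{|A|,|B|\}\,\mathrm{dist}(m_A,m_B).$$

We introduce `m-msi` to isolate the effect of inheritance. Note that $\mathrm{dist}_{\rm msi}\le\mathrm{dist}_r\le\mathrm{dist}_m$.

**Inheritance.** The method `f-msi` uses

$$\mathrm{dist}_f(A,B)=\min\{|A|,|B|\}\,\mathrm{dist}(r_A,r_B).$$

A singleton represents itself, and a union keeps the representative of its larger part. All ties are broken arbitrarily. The current clusters and their representatives are called *active*.

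**Heights.** The *height* $h_i$ is the linkage value of the pair merged at iteration $i$. An execution is *2-approximate* if each $h_i$ is at most twice the minimum available value. This includes exact `f-msi` and the $\gamma$-approximate variant of Anonymous (2027) for $\gamma\le2$.

## 3 THE msi AND r-msi ALGORITHMS

**Theorem 3.1.** *For infinitely many $n$, there are $n$ points in $\mathbb R^{2000}$ and a value $k$ such that every execution of `msi`, `r-msi` or `m-msi` produces a $k$-clustering of cost at least $n^{1/500}\,\mathrm{OPT}_k$.*

The proof is in Appendix B. We place light sites at the corners of a box whose sides grow slowly, and put a heavy anchor near each corner. Assigning the corners to their anchors is cheap. However, the medoid of a face lies at its center, which is much closer to the center of the neighboring face than to any anchor. The faces therefore keep merging until the whole box is one cluster.

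## 4 THE f-msi ALGORITHM

Proofs of the theorems in this section are in Appendix C.

**Theorem 4.1.** *There is $C_d=2^{2^{O(d)}}$ with the following property. If $\mathcal X$ lies in a space of doubling dimension at most $d$, then for every $k$, the $k$-clustering $\mathcal C$ of every 2-approximate execution of `f-msi` satisfies*

$$\mathrm{cost}(\mathcal C)\le\sum_{C\in\mathcal C}\mathrm{dsum}(r_C,C)\le\sum_{i=1}^{n-k}h_i\le C_d\,\mathrm{OPT}_k .$$

In particular, the partial sums of the heights estimate every $\mathrm{OPT}_k$ within a constant factor.

The main step shows that a constant fraction of every cluster lies close to its representative, relative to the distance to the nearest other representative. This lets us charge each merge to a ball containing many points. Because representatives never move, the balls containing any one point have geometrically increasing radii, so no logarithmic factor appears.

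**The price of inheritance.** The loss in the representatives does not accumulate.

**Corollary 4.2.** *In the setting of Theorem 4.1, every cluster $C$ of the dendrogram satisfies $\mathrm{dsum}(r_C,C)\le C_d\,\mathrm{dsum}(m_C,C)$.*

*Proof.* The merges inside $C$ form a 2-approximate execution on the input $C$. Apply Theorem 4.1 with $k=1$. ∎

Theorems 3.1 and 4.1 together answer our question.

**Corollary 4.3.** *In any fixed Euclidean dimension, the cost of `f-msi` is at most a constant times that of `msi`, `r-msi` or `m-msi`, at every level. In dimension 2000, each of those three can cost $\Omega(n^{1/500})$ times as much as `f-msi`.*

**Squared distances.** The same analysis gives a counterpart of Ward's method.

**Theorem 4.4.** *Run `f-msi` in $\mathbb R^d$ with the linkage function $\min\{|A|,|B|\}\,\|r_A-r_B\|^2$. For every $k$, every 2-approximate execution is a $2^{2^{O(d)}}$-approximation for $k$-means.*

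### 4.1 Dependence on the Dimension

**Theorem 4.5.** *For every $L\ge1$, there are inputs on which every exact execution of `f-msi` has ratio at least $(4/3)^L/6$ at some level. They can be chosen (a) with doubling dimension $O(\log(L+1))$, or (b) with fewer than $6\cdot2^L$ points.*

Part (a) shows that $C_d$ must be doubly exponential. Part (b) gives a ratio of $\Omega(n^{\log_2(4/3)})$ in general metrics. The ratio nevertheless remains polynomially smaller than $n$.

**Theorem 4.6.** *In every metric space and for every $k$, exact `f-msi` has cost at most $6\,n^{\log_2(3/2)}\,\mathrm{OPT}_k$.*

## A USEFUL RESULTS ABOUT INHERITANCE IN DOUBLING SPACES

Fix $z\in\{1,2\}$ and a 2-approximate execution with inherited representatives and linkage function $\min\{|A|,|B|\}\,\mathrm{dist}(r_A,r_B)^z$. The space has doubling dimension at most $d$.

For a representative $x$ active at the start of iteration $i$, let $b_i(x)$ be the size of its cluster. Let $\nu_i(x)$ be its distance to the nearest other active representative. Both quantities are nondecreasing in $i$, and the merge rule gives

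$$h_i\le 2\,b_i(x)\,\nu_i(x)^z. \tag{1}$$

When $y$ ceases to be a representative, we say that it *retires* into the surviving representative $\pi(y)$. Let $s(y)$ be the size of its cluster just before this merge, and let $\ell(y)=\mathrm{dist}(y,\pi(y))$. The merge has height $s(y)\ell(y)^z$.

Each point $p$ of a cluster has a *path* $p,\pi(p),\pi(\pi(p)),\dots$ to the representative. Exactly $s(y)$ paths use the edge from $y$ to $\pi(y)$. The value of $s$ at least doubles from one edge of a path to the next.

**Proposition A.1.** *For any $x$ and $0<r\le R$, at most $(24R/r)^d$ retired points $y$ have $r\le\ell(y)<2r$ and $\pi(y)\in B(x,R)$.*

*Proof.* If $y$ retires at iteration $i$, then (1) applied to $y$ gives $\ell(y)\le2\nu_i(y)$. So every point that retires later is at distance at least $\ell(y)/2$ from $y$. The points in question are therefore $r/2$-separated, and they lie in $B(x,3R)$.

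Choose the integer $j$ with $12R/r<2^j\le24R/r$. Then $2^{dj}$ balls of radius less than $r/4$ cover $B(x,3R)$, and each contains at most one of these points. ∎

For a cluster $A$ with representative $x$, let $Z(R)$ be the set of points of $A$ whose path is not contained in $B(x,R)$. Let $Y(R)=\{y\in A\setminus\{x\}:\pi(y)\in B(x,R)\}$. For $j\in\mathbb Z$, define

$$Y_j=\{y\in Y(R):2^{-j}R\le\ell(y)<2^{1-j}R\}.$$

Proposition A.1, with the ball enlarged when $j<0$, gives $|Y_j|\le N_j:=2^{d(\max\{j,0\}+5)}$. Put $q=d+9$.

**Lemma A.2.** *For every $R>0$,*

$$|Z(R)|\le\tfrac18|Z(R/2)|+\sum_{y\in Y(R):\ \ell(y)\ge2^{-q}R}s(y).$$

*Proof.* Let $S=|Z(R/2)|$ and $Y_j'=Y_j\setminus B(x,R/2)$. Every path through a point of $Y_j'$ starts in $Z(R/2)$, so these points have $s(y)\le S$.

The points of $Y_j'$ with $s(y)\le S/N_j$ contribute at most $S$ to $\sum_{y\in Y'_j}s(y)$. Since sizes double, each of the $S$ paths contains at most $\log_2N_j$ of the other points. Hence, for $j>q$,

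$$\sum_{y\in Y_j'}s(y)\le S(1+\log_2N_j)\le d(j+6)S. \tag{2}$$

For $p\in Z(R)$, take the portion of its path from the last point outside $B(x,R)$ to the first subsequent point inside $B(x,R/2)$. This portion has length greater than $R/2$, and each of its edges of positive length starts in some $Y_j'$.

The sum in the statement bounds the number of portions that contain an edge of length at least $2^{-q}R$. Let $T$ be the number of other portions. Adding their lengths and using (2),

$$T\,\frac R2\le\sum_{j>q}2^{1-j}R\,d(j+6)S=2^{1-q}d(q+8)RS.$$

Thus $T\le d(d+17)2^{-d-7}S\le S/8$. ∎

**Lemma A.3.** *Let $\Lambda=2^{q+3}N_q$ and $r>0$. If every merge inside $A$ has height at most $|A|r^z$, then at least half of $A$ lies in $B(x,\Lambda r)$.*

*Proof.* Each edge of positive length satisfies $s(y)\le|A|\min\{1,(r/\ell(y))^z\}\le|A|r/\ell(y)$. With $R=\Lambda r$, Lemma A.2 gives

$$|Z(R)|\le\frac{|A|}8+\sum_{j\le q}N_q\frac{2^j|A|}{\Lambda}=\frac{3|A|}8.\qquad∎$$

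**Lemma A.4.** *There is $\Gamma=2^{2^{O(d)}}$ such that, whenever $x$ is active at iteration $i$ and $\nu=\nu_i(x)>0$, the ball $B(x,\nu/8)$ contains at least $b_i(x)/\Gamma$ input points.*

*Proof.* Define the integer $\kappa=O(d^2)$ by $2^\kappa=16\Lambda$, and put $r=2^{-\kappa}\nu$. Let $i'\le i$ be the first iteration with $\nu_{i'}(x)\ge r$. Let $A$ be the cluster of $x$ at the start of that iteration.

By (1), all earlier heights are at most $2|A|r^z\le|A|(2r)^z$. Lemma A.3 places half of $A$ within distance $2\Lambda r=\nu/8$ of $x$.

It remains to bound the later growth of this cluster. Suppose that $y$ retires into $x$ at an iteration $t\in[i',i)$. Then $\ell(y)\ge\nu_t(x)\ge r$. The inheritance rule and (1) give

$$\frac{s(y)}{b_t(x)}\le\min\Big\{1,\ 2\Big(\frac{\nu}{\ell(y)}\Big)^z\Big\}\le\min\Big\{1,\frac{2\nu}{\ell(y)}\Big\}.$$

For each $j\ge0$, Proposition A.1 allows at most $24^d$ such points with $2^jr\le\ell(y)<2^{j+1}r$. Therefore

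$$\frac{b_i(x)}{|A|}\le\prod_{j\ge0}\big(1+\min\{1,2^{\kappa+1-j}\}\big)^{24^d}\le2^{(\kappa+4)24^d}.$$

Take $\Gamma=2^{1+(\kappa+4)24^d}$. ∎

## B PROOF OF THEOREM 3.1

### B.1 The instance

Let $L$ be large, $\lambda=\sqrt{1.02}$ and $\eta=10^{-6}$. Set $\delta_1=2/3$ and $\delta_i=\lambda^i$ for $i\ge2$, and let $\rho_j^2=\sum_{i=1}^j\delta_i^2$. Summing the geometric series gives, for all $j\ge0$,

$$\rho_j^2\le50\,\delta_{j+1}^2\le\rho_j^2+60. \tag{3}$$

We first define a *model* in $\mathbb R^{L+1}$, with orthonormal basis $e_0,\dots,e_L$. The *nodes of level $j$*, for $0\le j\le L$, are the vectors $\sum_{i=j+1}^L\pm\delta_ie_i$. They form a binary tree in which a node $x$ of level $j\ge1$ has children $x\pm\delta_je_j$. Each leaf $x$ has an *anchor* at $x+11e_0$.

The sites hold the following numbers of points:

- a node of level $j\ge1$ holds $\sigma_j=10^{L-j}$;
- a leaf holds $M=\sigma_0=10^L/\eta$;
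- an anchor holds $H=4^{L+1}M$.

Thus $n=O(80^L)$, and $H$ exceeds the number of points in all nodes together.

The actual input is the image of the model under a linear map into $\mathbb R^{2000}$. This map keeps coordinate $0$ and adds up the coordinates $i\ge1$ in each residue class modulo $1999$. Writing $\|\cdot\|$ for the model norm, we claim that all sites $x,y$ satisfy

$$(1-\eta)\|x-y\|\le\mathrm{dist}(x,y)\le(1+\eta)\|x-y\|. \tag{4}$$

Indeed, coordinate $i\ge1$ of $x-y$ belongs to $\{0,\pm\delta_i,\pm2\delta_i\}$. In one residue class, let $T$ be the magnitude of the last nonzero coordinate. The earlier magnitudes sum to at most $\xi T$, where $\xi=2/(\lambda^{1999}-1)<\eta/2$. The class has norm in $[T,(1+\xi)T]$, and its image has magnitude in $[(1-\xi)T,(1+\xi)T]$. This proves (4).

Fix any of the three methods. It first merges coincident points, at height zero.

### B.2 Internal nodes join descendant leaves

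We maintain the following invariant. Every cluster is either an anchor, or a node together with some of its ancestors. Call that anchor or node its *host*. If $j$ is the highest level of a host, then all nodes below level $j$ are hosts.

If the host $x$ of $A$ holds $\sigma$ points, its ancestors hold at most $\sigma/9$. So $x$ is the medoid, and

$$\tfrac89\sigma\,\mathrm{dist}(c,x)\le E_A(c)\le\tfrac{10}9\sigma\,\mathrm{dist}(c,x).$$

For two clusters, let $w$ be the smaller host multiplicity times the model distance between the hosts. All three linkage values lie between $\frac89(1-\eta)w$ and $\frac{10}9(1+\eta)w$.

Suppose $j\ge1$. A host of level $j$ and its child have $w=\sigma_j\delta_j$. Every pair other than a level-$j$ host and one of its descendants has $w\ge2\sigma_j\delta_j$, for these reasons:

- A level-$j$ node is at model distance at least $2\delta_j$ from every other node of level at most $j$ outside its subtree. Its distance from every anchor is at least $\sqrt{121+\rho_j^2}\ge2\delta_j$, by (3).
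- If the highest node in the pair has level $i$ with $1\le i<j$, then $w\ge\sigma_i\delta_i\ge6\sigma_j\delta_j$.
- A pair involving only leaves and anchors has $w\ge M$.

Hence the next merge joins a level-$j$ host to a descendant, preserving the invariant. Eventually only leaves and anchors are hosts, and every internal node is in the cluster of one of its descendant leaves.

### B.3 Siblings merge

A *block of level $j$* is a cluster consisting of the full subtree of a level-$j$ node $x$ and some ancestors of $x$. Its medoid is $x$. To see this, note that the subtree is centrally symmetric about $x$, also after the linear map. Moving the center from $x$ to $c$ does not decrease the cost of any antipodal pair. It adds $\sigma_j\mathrm{dist}(c,x)$ at $x$ and saves at most a ninth of that on the ancestors.

We show that, in rounds $j=0,\dots,L-1$, the method merges all sibling blocks of level $j$. During round $j$, the active clusters are anchors and blocks of levels $j$ and $j+1$. Write

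$$a=2^jM,\qquad\delta=\delta_{j+1},\qquad\varphi(w)=\sqrt{\rho_j^2+w^2}-\rho_j.$$

**Reduction to the model.** For a block $B$ of level $i\in\{j,j+1\}$, put $a_B=2^iM$ and

$$\hat E_B(c)=M\sum_{\text{leaves }x\text{ of }B}\big(\|c-x\|-\rho_i\big).$$

Let $c$ be a site. By (4), the contribution of the leaves to $E_B(c)$ differs from $\hat E_B(c)$ by at most $\eta(\hat E_B(c)+2a_B\rho_i)$. The other points of $B$ number at most $\eta a_B/9$. Their contribution has magnitude at most $\eta a_B\|c-m_B\|$, which is at most $\eta(\hat E_B(c)+a_B\rho_i)$ because $m_B$ is the mean of the leaves. Since $a_B\le2a$ and $\rho_i\le8\delta$,

$$|E_B(c)-\hat E_B(c)|\le2\eta\hat E_B(c)+48\eta a\delta. \tag{5}$$

Define the model linkage value $\hat V$ of two blocks by using $\hat E_B$, $a_B$ and $\|\cdot\|$ in place of $E_B$, $|B|$ and $\mathrm{dist}$. For each method, the actual value $V$ satisfies

$$|V-\hat V|\le2\eta\hat V+96\eta a\delta. \tag{6}$$

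**Sibling pairs.** Two sibling blocks of level $j$ have $\hat V\le v$, where

$$v=2a\varphi(\delta),\qquad v=a\varphi(2\delta),\qquad v=2a\delta$$

for `msi`, `r-msi` and `m-msi`, respectively. For `msi` we use the parent node as center, which lies in the union by Section B.2. In all cases $a\delta/8\le v\le2a\delta$. By (6), the actual value is less than $1.001v$.

**Other pairs of blocks.** Let $P$ project onto the coordinates $j+2,\dots,L$. Any other pair $A,B$ satisfies $\|P(m_A-m_B)\|\ge2\delta_{j+2}\ge2\lambda\delta$.

Let $B$ have level $i$, and put $w=\|P(c-m_B)\|$. By Minkowski's inequality, the model distances from $c$ to two antipodal leaves of $B$ sum to at least $2\sqrt{\rho_i^2+w^2}$. Hence

$$\hat E_B(c)\ge a_B\Big(\sqrt{\rho_i^2+w^2}-\rho_i\Big). \tag{7}$$

Suppose $j\ge1$, so that $\rho_{j+1}\le2\rho_j$. The identity $\sqrt{\rho^2+w^2}-\rho=w^2/(\sqrt{\rho^2+w^2}+\rho)$ shows that the right side of (7) is at least $a\varphi(w)$ for both levels. As $\varphi$ is increasing and convex, the three model values are at least $2a\varphi(\lambda\delta)$, $a\varphi(2\lambda\delta)$ and $2a\lambda\delta$. Each is at least $\lambda v$, by convexity and $\varphi(0)=0$.

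Suppose $j=0$. Since $2\sqrt{\delta^2+w^2}\ge\sqrt3\,\delta+w$, the right side of (7) is at least $a(w-0.27\delta)$ for both levels. Here $\delta_2=1.53\delta$, so all three model values are at least $2.5a\delta\ge\lambda v$.

In both cases, (6) shows that the actual value exceeds $1.009v$.

**Pairs containing an anchor.** Two anchors have linkage value at least $H>2v$. A block $B$ and an anchor at $c$ have linkage value at least $E_B(c)$, because $E_B$ is $|B|$-Lipschitz and $H\ge|B|$.

Let $B$ have level $i$, and let $x$ be a uniformly random leaf of $B$. Then

$$\|c-x\|^2\ge Q:=121+4\sum_{t=1}^i\beta_t\delta_t^2,$$

where the $\beta_t$ are independent fair bits recording the sign disagreements. By (3), $\mu:=\mathbb EQ=121+2\rho_i^2\ge100\delta_{i+1}^2$. Moreover, $\operatorname{Var}Q=4\sum_{t\le i}\delta_t^4\le2\delta_{i+1}^2\mu$.

For $u\ge0$ we have $\sqrt u\ge1+\frac{u-1}2-\frac{(u-1)^2}2$. Taking $u=Q/\mu$ and using $\rho_i\le\sqrt{\mu/2}$,

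$$\frac{\hat E_B(c)}{a_B}\ge\sqrt\mu-\frac{\delta_{i+1}^2}{\sqrt\mu}-\sqrt{\mu/2}\ge2.8\,\delta_{i+1}.$$

Thus $\hat E_B(c)\ge1.4v$, and (5) gives $E_B(c)>1.3v$.

Only sibling pairs of level $j$ can therefore be chosen in round $j$, as claimed.

### B.4 The cost

For $k=2^L+1$, the method outputs the anchors and one block of level $L$. The cost is at least $(1-\eta)2^LM\rho_L=\Omega(2^LM\lambda^L)$.

Alternatively, assign each node to the anchor of a descendant leaf, and split off one anchor point to obtain $k$ clusters. This costs at most

$$(1+\eta)\sum_{i=0}^L2^{L-i}\sigma_i(\rho_i+11)=O(2^LM).$$

The ratio is $\Omega(\lambda^L)$. Since $n=O(80^L)$ and $\ln\lambda/\ln80>0.0022$, it exceeds $n^{1/500}$ for large $L$. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Theorems 4.1 and 4.4

We use Appendix A, with $z=1$ for $k$-medians and $z=2$ for $k$-means. Let $\mathrm{OPT}$ be the corresponding optimum. Let $f(p)$ be the distance from $p$ to the nearest center of an optimal solution, so that $\sum_pf(p)^z\le\mathrm{OPT}$. Partition the input into $k$ *cells* according to the nearest center.

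In a cell, every active representative $x$ except one closest to the center satisfies $\nu_i(x)\le2f(x)$. At iteration $i$, at least $n-i+1-k$ representatives therefore satisfy this inequality. Working backwards from $i=n-k$, we can choose **distinct** points $x_1,\dots,x_{n-k}$ such that $x_i$ is active at iteration $i$ and

$$R_i:=\nu_i(x_i)\le2f(x_i).$$

If $R_i=0$, then $h_i=0$ by (1), and we discard this index. Otherwise let $B_i=\mathcal X\cap B(x_i,R_i/8)$. Inequality (1) and Lemma A.4 give $h_i\le2\Gamma|B_i|R_i^z$.

Fix a point $p$. If $p\in B_i$, then $f(p)\ge f(x_i)-R_i/8\ge3R_i/8$. If also $p\in B_j$ with $j>i$, then $x_j$ was active at iteration $i$. Hence

$$R_i\le\mathrm{dist}(x_i,x_j)\le(R_i+R_j)/8,$$

which gives $R_j\ge7R_i$. It follows that $\sum_{i:\,p\in B_i}R_i^z\le\frac76(\frac83)^zf(p)^z\le9f(p)^z$. Summing over $p$,

$$\sum_{i=1}^{n-k}h_i\le18\,\Gamma\,\mathrm{OPT}. \tag{8}$$

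For $z=1$, the left side of (8) is the total length of all paths to the $k$ representatives. The triangle inequality completes the proof of Theorem 4.1.

For $z=2$, consider an output cluster $A$ with representative $x$, and let $I=\int_0^\infty2R\,|Z(R)|\,dR$. This integral is finite and is at least $\sum_{p\in A}\|p-x\|^2$. Integrating Lemma A.2 gives

$$I\le\frac I2+4^q\sum_{y\in A\setminus\{x\}}s(y)\ell(y)^2.$$

Summing over the clusters and using (8), the $k$-means cost is at most $36\cdot4^q\,\Gamma\,\mathrm{OPT}$. ∎

### C.2 Proof of Theorem 4.5

**The instances.** Take a binomial tree whose root has order $L$, in which a node of order $j$ has one child of each order $0,\dots,j-1$. A node of order $j$ holds $j+1$ points, so its subtree holds $s_j=2^{j+1}-1$ points.

For a node $y$ of depth $t$, put $\ell(y)=2^{-t}$. Join $y$ to its parent, if any, by an edge of length $\ell(y)$, and to an anchor by an edge of length $2\ell(y)$.

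- In (a), every node has its own anchor, holding $4^{L+1}$ points.
- In (b), all nodes share one anchor, holding $2^{L+1}$ points.

Finally, add sites $u,u'$ with $2^L$ points each. Join $u$ to the root by an edge of length $2$, and to $u'$ by an edge of length $1$. Use shortest-path distances. Instance (b) has fewer than $6\cdot2^L$ points.

**The execution.** Coincident points merge first. For a non-root node $y$ of order $j$, put $T(y)=s_j\ell(y)<2^L$. This value increases from child to parent, and it increases with the order among siblings. We claim that the non-root nodes retire into their parents in nondecreasing order of $T$.

Assume this holds so far, and let $\tau$ be the smallest remaining value of $T$. Consider an active node $y$ of order $j$, with cluster size $b(y)$.

*Case 1: $y$ has an active child.* Let $i$ be the least order of such a child. Then $b(y)=s_i+j-i>s_i$, so $b(y)\ell(y)/2>\tau$. Every other site is at distance at least $\ell(y)/2$ from $y$.

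*Case 2: $y$ has no active child.* Then $b(y)\ell(y)=T(y)\ge\tau$. Every other active site except the parent is farther than $\ell(y)$ from $y$. Indeed, a route to it either continues beyond the parent, or descends $t\ge0$ edges and enters an anchor. The latter takes length $(1+2^{-t})\ell(y)$.

Thus a pair whose smaller cluster is at a node has linkage value at least $\tau$. Equality holds exactly for a node $y$ with $T(y)=\tau$ and its parent, and the parent is strictly larger by Case 1. A pair whose smaller cluster is at $u$ or $u'$ has value at least $2^L$. Anchors are larger than all other clusters, and two anchors have value at least $2^{L+2}$. This proves the claim.

The root now has $2^{L+1}-1$ points and is farther than $1$ from every other active site. The next merge therefore joins $u$ and $u'$, at height $2^L$. Let $k$ be the number of anchors plus two. The resulting $k$-clustering costs at least $2^L$.

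**The optimum.** Keep $u$ and $u'$ separate, and assign every node to its anchor. This costs at most $2S_L$, where $S_j=j+1+\frac12\sum_{i<j}S_i$. The recurrence gives $S_j=3(3/2)^j-2$, so the ratio is at least $(4/3)^L/6$.

**The dimension of (a).** The graph is a tree of maximum degree at most $L+2$. Given a ball of radius $R>0$, let $t\ge0$ be the least integer with $2^{1-t}\le R/2$. The subtree of each depth-$t$ node, including its anchors, lies in one ball of radius $R/2$. Contract each such subtree.

If $t=0$, three vertices remain. Otherwise every remaining edge is longer than $R/8$, so the given ball meets at most $(L+3)^7$ vertices of the contracted tree. The doubling dimension is therefore $O(\log(L+1))$. ∎

### C.3 Proof of Theorem 4.6

Define $f$ and the cells as in Section C.1, and assign each cluster to the cell of its representative. Put $\theta=\log_2(4/3)$ and $\beta=1-\theta=\log_2(3/2)$. The *value* of a cluster is $v(A)=|A|^\theta f(r_A)$. Two clusters in one cell satisfy

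$$\mathrm{dist}_f(A,A')\le\min\{|A|,|A'|\}^\beta\big(v(A)+v(A')\big). \tag{9}$$

Given a family of active clusters, mark one member of least value in each cell that the family meets. Call the other members *surplus*. We maintain the following invariant: when there are $k+j$ active clusters, some family has at least $j$ surplus members, and its total surplus value is at most $\mathrm{OPT}_k$. Initially, take all singletons.

Deleting a member lowers the surplus count by at most one and does not increase the surplus value. Deleting a member that is alone in its cell changes neither, so we remove all such members before each merge.

Suppose that $A$ merges into $B$, with $|A|\le|B|$. If at most one of them belongs to the family, delete it.

Otherwise, let $A'$ have least value among the other members in the cell of $A$. Deleting $A$ lowers the surplus count by one and the surplus value by $\max\{v(A),v(A')\}$. Now replace $B$ by $A\cup B$, which stays in the same cell. By concavity, the surplus value rises by at most

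$$\big((|A|+|B|)^\theta-|B|^\theta\big)f(r_B)\le(2^\theta-1)|A|^\theta f(r_B)=\tfrac13|A|^\theta f(r_B).$$

The greedy choice and (9) give

$$|A|^\theta f(r_B)\le v(A)+|A|^{-\beta}\mathrm{dist}_f(A,B)\le2v(A)+v(A').$$

The rise is thus at most $\max\{v(A),v(A')\}$, and the invariant holds.

When $k+j$ clusters are active, (9) bounds the next height by $2|C|^\beta v(C)$ for every surplus member $C$. Take the geometric mean over $j$ of them. Their sizes sum to at most $n$ and their values to at most $\mathrm{OPT}_k$, so the AM–GM inequality bounds the height by $2(n/j)^\beta\,\mathrm{OPT}_k/j$. The cost is at most the sum of the heights, and therefore at most

$$2n^\beta\,\mathrm{OPT}_k\sum_{j\ge1}j^{-1-\beta}\le2\Big(1+\frac1\beta\Big)n^\beta\,\mathrm{OPT}_k\le6\,n^\beta\,\mathrm{OPT}_k.\qquad∎$$
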